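# The Resistance of Sliced Independence Screening to Corrupted Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sliced independence statistic uses only ranks, which suggests that a few bad observations cannot matter. We show that they can, because a moved observation displaces every slice boundary that it passes. Take $n$ continuous observations, slices of size $c$, and a covariate independent of the response. The number of adversarial replacements needed to raise the standardized statistic to a large level $z$ is of exact order
$$\min\{cz^2/(\log c)^{3/2},\ z(n/c)^{1/2}+z^{1/2}(nc)^{1/4}\},$$
provided that this quantity is $o(n)$. For fixed $c$ and $z$ it is bounded in $n$. We then study the SIT-BY screening procedure with $p$ covariates. Suppose that the response and the null covariates are mutually independent, that at most $p^{1-\delta}$ covariates are non-null, and that $c,\log p\le n^{1/20}$. One corrupted entry per covariate can drive the false discovery proportion to one if $c^2/\log p\to0$, and cannot move its limit from zero if $c^2/\log p\to\infty$. Averaging over the origin of the slices removes the boundary effect, and gives finite-sample false discovery rate control under a known corruption budget.

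## 1. Introduction

Feature screening (Fan and Lv, 2008) ranks many covariates by their marginal dependence on a response and keeps those above a threshold. Deng and Zhang (2022) rank with the sliced independence test (SIT) of Zhang, Chen and Zhu (2022), and set the threshold by the rule of Benjamini and Yekutieli (2001). Their SIT-BY procedure is fast, needs no model, and comes with a guarantee on the false discovery rate (FDR). Ngou et al. (2026) have since shown that the same block statistic is an efficient estimator under regularity conditions, with slices as small as $\lceil\log n\rceil$.

One attraction of the statistic is its monotone invariance. The size of an outlier is irrelevant to it, so it is natural to ask about their number. *How many observations must be corrupted before sliced screening reports a false discovery?* The least number of changes that reverses a test is its resistance (Ylvisaker, 1977; Coakley and Hettmansperger, 1992). Recent work on such quantities includes Broderick, Giordano and Meager (2020) and Ke and Avella Medina (2026). For Spearman's coefficient and that of Chatterjee (2021), one replacement has effect $O(1/n)$, so a gain of $z$ null standard deviations takes at least order $zn^{1/2}$ replacements. We know of no corresponding study of the sliced statistic.

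The sliced statistic behaves differently because its slices have equal counts. If an observation moves from the first slice to the last, every slice in between passes one member to its neighbour. The new slicing reveals fresh noise, and an adversary can choose where to reveal it. We determine the order of this effect for every sample size, slice size and number of replacements up to $n/2$. We also find the exact order by which one replacement inflates moderate tail probabilities. That inflation competes with the harmonic factor in the Benjamini–Yekutieli rule and produces a transition at $c\asymp(\log p)^{1/2}$.

The closest work on multiple testing is by Chen, Szechtman and Seri (2025), whose adversary overwrites $p$-values. Ours changes single data entries, as in cellwise contamination (Alqallaf et al., 2009), and the problem is to find how far the $p$-values can then move. Our logarithmic exponent has the same origin as the exponent $3/4$ in the grid matching theorem of Leighton and Shor (1989). The upper bound adapts Talagrand's (2014) proof of that theorem. The lower bound adapts the multiscale tent construction found in Leighton and Shor (1989), Ding and Wirth (2023) and Otto, Palmieri and Wagner (2025).

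Section 2 gives the resistance of a single test. Section 3 treats screening and proposes a remedy, and Section 4 concludes. The proofs are in the Supplement.

## 2. Resistance of the Sliced Independence Test

### 2.1 A general framework

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with continuous marginals, and let $r_i$ be the rank of $Y_i$. Let $n=Hc$ with $H,c\ge2$. A *slicing* $\Pi$ is a partition of the observations into $H$ sets $\Pi_1,\dots,\Pi_H$ of size $c$. Write $\{i,j\}\in\Pi$ when $i\ne j$ share a slice, and define
$$Z(\Pi)=\Big\{\frac5{n(c-1)}\Big\}^{1/2}\sum_{\{i,j\}\in\Pi}\Big(1-\frac{3|r_i-r_j|}{n+1}\Big).\tag{1}$$
Let $Z$ be the value of (1) when the slices are consecutive in the order of $X$. Then $Z=\{n(c-1)\}^{1/2}\hat\omega/\sigma$, where $\sigma^2=4/5$ and $\hat\omega$ is the sliced estimate of Deng and Zhang (2022) with reference points $T_i=Y_i$.

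We consider two adversaries. Both see the data, and any ties they create are broken arbitrarily.

- $M_m$ is the largest value of $Z$ obtainable by replacing any $m$ of the pairs $(X_i,Y_i)$.
- $M_m^\circ$ is the largest value obtainable by changing only $X_1,\dots,X_m$.

Thus $Z\le M_m^\circ\le M_m$. When $X$ and $Y$ are independent, the laws of these variables depend only on $(n,c,m)$.

### 2.2 The effect of $m$ corrupted observations

Define
$$\Psi(m)=\Big(\frac mc\Big)^{1/2}(\log c)^{3/4}+\frac{m(m\wedge c)}{(nc)^{1/2}},\qquad K(z)=\min\Big\{\frac{cz^2}{(\log c)^{3/2}},\ z\Big(\frac nc\Big)^{1/2}+z^{1/2}(nc)^{1/4}\Big\}.$$

**Theorem 1.** *Suppose that $X$ and $Y$ are independent and $1\le m\le n/2$. The following hold with an absolute constant $C$.*

*(a) Upper Bound. $EM_m\le C\{1+\Psi(m)\}$.*

*(b) Lower Bound. $\Psi(m)\le C(1+EM_m^\circ)$.*

*(c) Resistance. Let $z\to\infty$, with $n$, $c$ and $m$ varying arbitrarily. If $m=o\{K(z)\}$, then $\operatorname{pr}(M_m\ge z)\to0$. If $m\ge CK(z)$, then $\operatorname{pr}(M^\circ_m\ge z)\to1$.*

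The two adversaries are therefore equally strong up to constants. The second term of $\Psi$ is the gain from filling slices with similar responses. The first comes from displacing boundaries, and it does not involve $n$.

Up to logarithms and powers of $z$, the resistance is $c$ for $c\le n^{1/3}$ and $(nc)^{1/4}$ for larger $c$. When $c=2$, the statistic uses every other adjacent pair in Chatterjee's coefficient. Dropping the remaining pairs lowers the resistance from at least order $zn^{1/2}$ to order $z^2$.

## 3. Feature Screening with Corrupted Data

### 3.1 The SIT-BY procedure with corrupted rows

Now let $X_1,\dots,X_p$ denote continuous covariates with statistics $Z_1,\dots,Z_p$. The null set is $\mathcal I=\{k:X_k\text{ is independent of }Y\}$. Put $\bar\Phi=1-\Phi$ and $S(p)=\sum_{l\le p}1/l$, and fix $q\in(0,1)$. The SIT-BY procedure finds the largest $j$ such that at least $j$ of the values $\bar\Phi(Z_k)$ are at most $jq/\{pS(p)\}$, and selects those covariates. Its false discovery proportion (FDP) is the fraction of the selected covariates that lie in $\mathcal I$, or zero if none is selected. Limits are taken as $p\to\infty$.

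**Theorem 2.** *Suppose that $|\mathcal I|\ge p/2$ and $m\le n/2$, and put $K_p=K\{(\log\log p)^{1/2}\}$. The dependence among the covariates is arbitrary.*

*(a) If $m=o(K_p)$, the largest proportion of $\mathcal I$ that SIT-BY can be made to select by replacing $m$ rows tends to zero in probability.*

*(b) If $m\ge CK_p$ for a large absolute constant $C$, the covariates in the first $m$ rows can be changed so that this proportion tends to one in probability.*

For fixed $c$, order $\log\log p$ rows thus undo the screening almost completely, however large the sample is.

### 3.2 One corrupted entry

The FDR guarantee can fail well before nearly everything is selected. To see when, we need the tail of $M_1$ and the following conditions.

- **(C1)** $c\le n^{1/20}$ and $\log p\le n^{1/20}$.
- **(C2)** The variables $Y$ and $X_k$, $k\in\mathcal I$, are mutually independent, and $p-|\mathcal I|\le p^{1-\delta}$ for a fixed $\delta\in(0,1)$.

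Let $\mathrm{FDP}^*$ be the largest FDP of SIT-BY obtainable by changing at most one entry in each covariate column.

**Theorem 3.** *(a) Tail Inflation. Suppose that $X$ and $Y$ are independent and $c\le n^{1/20}$. For all large $n$ and all $1\le z\le n^{1/30}$,*
$$C^{-1}(1+z^2/c)^2\,\bar\Phi(z)\le\operatorname{pr}(M_1\ge z)\le C(1+z^2/c)^2\,\bar\Phi(z),$$
*with an absolute constant $C$. The lower bound needs only the covariate value of the chosen observation to be changed.*

*(b) Phase Transition. Under (C1) and (C2), the FDP on the uncorrupted data tends to zero in probability, while in probability*
$$\mathrm{FDP}^*\to1\ \text{ if }\ c^2/\log p\to0,\qquad \mathrm{FDP}^*\to0\ \text{ if }\ c^2/\log p\to\infty.$$

*(c) A Single Entry. Suppose in addition that all covariates are null and $c^2/\log p\to0$. With probability tending to one, changing one of the $np$ covariate entries makes SIT-BY report a discovery.*

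At screening thresholds, part (a) inflates the null tail by a factor of order $(1+\log p/c)^2$. The factor $S(p)\sim\log p$ absorbs this when $c^2\gg\log p$, and fails to when $c^2\ll\log p$.

### 3.3 Averaging over the origin of the slices

Arrange the observations on a circle in the order of $X$. Let $\bar\omega$ be the average of the sliced estimates over the $c$ ways of cutting the circle into consecutive slices. With $d_{ij}$ the circular distance,
$$\bar\omega=1-\frac6{(c-1)n(n+1)}\sum_{i<j}\Big(1-\frac{d_{ij}}c\Big)_+|r_i-r_j|.$$
This is the device of the averaged shifted histogram (Scott, 1985), and the result resembles the multi-neighbour statistic of Lin and Han (2023). Under independence $\bar\omega$ is distribution-free and has mean zero. Its null variance is at most that of $\hat\omega$, since it averages variables with the law of $\hat\omega$. Let $G(x)$ be the null probability that $\bar\omega\ge x$.

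**Proposition 1.** *Replacing $m$ observations changes $\bar\omega$ by at most $18m/n$. If at most $m$ rows are corrupted, the Benjamini–Yekutieli rule applied to the values $G(\bar\omega_k-18m/n)$ has FDR at most $q$, for all $n$ and $p$ and under any dependence.*

On the scale of (1), a gain of $z$ now takes at least order $z(n/c)^{1/2}$ replacements. For $c\le n^{1/3}$ this is the order of the second entry of $K(z)$, so the first entry has been removed.

## 4. Concluding Remarks

Monotone invariance protects the sliced statistic from extreme values, but equal-count slicing leaves it sensitive to a few well-placed observations. We have found the order of its resistance for every slice size. Under (C1) and (C2), we have also located the slice size at which one entry per covariate defeats SIT-BY.

These results concern corruption chosen after seeing the data, and say nothing against the procedure under random outliers. The constants in Theorems 1–3 are not explicit, and we have not studied the power of the averaged statistic.

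---

# Supplement

Throughout, $C$ is an absolute constant that may change from line to line, and $a\lesssim b$ means $a\le Cb$. For a null covariate we take $Y_i=U_i$ uniform on $(0,1)$, and put $L_t=\#\{i:U_i\le t\}$.

For $0\le\ell\le n$, let $N_{h\ell}$ be the number of members of $\Pi_h$ with rank at most $\ell$, and define
$$W_\ell(\Pi)=\sum_{h}\Big(N_{h\ell}-\frac{c\ell}n\Big)^2-\frac{(n-c)\ell(n-\ell)}{n(n-1)},\qquad\beta=\Big\{\frac{45}{n(c-1)}\Big\}^{1/2}.$$
Then
$$Z(\Pi)=\frac\beta{n+1}\sum_{\ell=0}^nW_\ell(\Pi).\tag{S.1}$$
Indeed, $\sum_{\{i,j\}\in\Pi}|r_i-r_j|=\sum_\ell\sum_hN_{h\ell}(c-N_{h\ell})$, so the two sides differ by a constant. Both have mean zero under a uniform permutation.

## A. Proof of Theorem 1

### Proof of Theorem 1(a)

Label the observations in increasing order of $X$.

**Step 1. We reduce to independent summands.** Let $W^*_\ell$ be the largest value of $W_\ell$ over all samples with at most $m$ replacements. It is a function of the ranks. The count $L_t$ is independent of the ranks, and $\int_0^1\operatorname{pr}(L_t=\ell)\,dt=1/(n+1)$. Hence
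$$EM_m\le\beta\int_0^1EW^*_{L_t}\,dt.\tag{A.1}$$

Fix $t$ and a corrupted sample, with ranks $r_i'$ and slices $\Pi_h'$. Put $\xi_i=1(U_i\le t)-t$ and $\xi_i'=1(r_i'\le L_t)-t$, and write $\xi(I)=\sum_{i\in I}\xi_i$. A sum of squares is smallest about the mean, so the first term of the corrupted $W_{L_t}$ is at most $\sum_h\xi'(\Pi'_h)^2$. The subtracted term has expectation $(n-c)t(1-t)$.

**Step 2. We compare the corrupted slices with intervals.** Call $i$ *bad* if it was replaced or $\xi'_i\ne\xi_i$. Among the retained observations, $\{r_i\le L_t\}$ and $\{r_i'\le L_t\}$ are initial segments in the order of $Y$, with sizes in $[L_t-m,L_t]$. So at most $2m$ observations are bad.

The good observations keep their order in $X$. Hence there are integers $0=b_0\le\dots\le b_H=n$ such that $I_h=(b_{h-1},b_h]$ and $\Pi_h'$ have the same good members. Let $m_h$ be the number of bad members of $I_h$ plus the number in $\Pi_h'$. Then $\sum m_h\le4m$ and $\big||I_h|-c\big|\le m_h$. Thus $b$ belongs to the set $\mathcal B$ of such sequences with $\sum_h|b_h-b_{h-1}-c|\le4m$.

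Let $A_b(i,j)=1$ if $i,j$ lie in the same $I_h$ and $0<|i-j|\le2c$, and let $A_b(i,j)=0$ otherwise. Let $q_h$ be the contribution of $I_h$ to $\xi^{\mathsf T}A_b\xi$. Let $\mu$ be the maximum of $|\xi(I)|$ over intervals of length at most $2c$.

- If $|I_h|\le2c$, then $|\xi'(\Pi_h')-\xi(I_h)|\le m_h\wedge3c$. Therefore $\xi'(\Pi'_h)^2\le q_h+\sum_{I_h}\xi_i^2+2\mu m_h+Cm_h(m\wedge c)$.
- If $|I_h|>2c$, then $c<m_h\le4m$ and $|q_h|\le4c|I_h|\le8cm_h$. Therefore $\xi'(\Pi_h')^2\le c^2\le q_h+Cm_h(m\wedge c)$.

Since $\mu\le2c$, we have $m\mu\le2m(m\wedge c)+\mu^2$. Doob's $L^4$ inequality, applied on $H$ windows of length at most $3c$, gives $E\mu^2\lesssim(Hc^2)^{1/2}=(nc)^{1/2}$. Also $E\sum\xi_i^2=nt(1-t)$. Summing over $h$,
$$EW^*_{L_t}\le E\max_{b\in\mathcal B}\xi^{\mathsf T}A_b\xi+C\{(nc)^{1/2}+m(m\wedge c)\}.\tag{A.2}$$

**Step 3. We set up the chaining.** Let $d_2(b,b')$ and $d_1(b,b')$ be the Frobenius and operator norms of $A_b-A_{b'}$. By Lemma E.1(i) and (ii),
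$$E\max_b\xi^{\mathsf T}A_b\xi\lesssim\gamma_1(\mathcal B,d_1)+\gamma_2(\mathcal B,d_2).\tag{A.3}$$

Call an index *moved* if it lies in intervals with different labels under $b$ and $b'$, and let $P$ be the projection onto the moved indices. There are at most $\|b-b'\|_1$ of them, and $A_b-A_{b'}$ vanishes on pairs of unmoved indices. Each row of $A_b-A_{b'}$ has at most $4c$ nonzero entries. With $\rho(b,b')=\|b-b'\|_1/(Hm)$, this gives
$$d_2^2\le8\min(nc,\ nm\rho).\tag{A.4}$$
The matrix $PA_b$ has row sums at most $4c$ and column sums at most $2\|b-b'\|_\infty$, and so does $PA_{b'}$. By the Schur test,
$$d_1\le2\|P(A_b-A_{b'})\|\lesssim(c\|b-b'\|_\infty)^{1/2}.$$

Write $b_h-hc=a_h^+-a_h^-$, where $a^\pm$ accumulate the positive and negative increments. These are nondecreasing integer sequences in $[0,2m]$ that start at zero.

**Step 4. We bound $\gamma_1$.** For $s=1,2,4,\dots$, partition $\mathcal B$ by the values of $\lfloor a_h^\pm/s\rfloor$. The cells have $d_1$-diameter at most $C(cs)^{1/2}$, and are singletons for $s=1$. Their number is at most $\binom{N+H}{N}^2$ with $N=\lfloor2m/s\rfloor$, and the logarithm of this is at most $C(N+N^{3/4}H^{1/4})$. The entropy integral gives
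$$\gamma_1\lesssim\sum_s(cs)^{1/2}\{m/s+(m/s)^{3/4}H^{1/4}\}\lesssim mc^{1/2}+(nm)^{1/2}.$$
Note that $mc^{1/2}\le m(m\wedge c)+c$.

**Step 5. We bound $\gamma_2$.** We build two sequences of partitions, for coarse and for fine scales.

Complete the graph of $x\mapsto a^\pm_{\lceil Hx\rceil}/(2m)$ by vertical segments to a monotone curve from $(0,0)$ to $(1,1)$. After a rotation by $45^\circ$, this curve is the graph of a 1-Lipschitz function $g^\pm$ on $[0,2^{1/2}]$ that vanishes at both ends. Rotation preserves the area between two curves. So $\rho$ is at most a constant times the $L^2$ distance between the pairs $(g^+,g^-)$. By Parseval's identity, the interleaved sine coefficients $x_i$ of $(g^+,g^-)$ satisfy $\sum i^2x_i^2\le C$. Lemma E.1(iii) now gives an admissible sequence $\mathcal C_j$ on $\mathcal B$ such that, for every $b$,
$$\sum_j(2^j\rho_j)^2\le C,\qquad\rho_j=\operatorname{diam}_\rho\mathcal C_j(b).\tag{A.5}$$

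For $2^j\ge64m$, cut $\{1,\dots,H\}$ into $B=\lceil4^j/m\rceil$ intervals, possibly empty, with at most $\lceil H/B\rceil$ points each. Let $\mathcal D_j$ classify $b$ by the rises of $a^+$ and $a^-$ over each interval. Its cells have $\rho$-diameter at most $4/B\le4m4^{-j}$. With $u=2^j/m\ge64$, their number is at most
$$\binom{2m+B}{2m}^2\le(eu^2)^{4m}\le2^{2^j}.$$
For smaller $j$, let $\mathcal D_j$ be trivial.

The common refinements of $\mathcal C_{j-2},\mathcal D_0,\dots,\mathcal D_{j-2}$ for $j\ge2$, preceded by two trivial partitions, form an admissible sequence. By (A.4), its chaining sum at $b$ is at most a constant times
$$(nc)^{1/2}+\sum_{2^j\le m/c}(2^jnc)^{1/2}+(nm)^{1/2}\Big\{\sum_{m/c<2^j<64m}(2^j\rho_j)^{1/2}+\sum_{2^j\ge64m}(m2^{-j})^{1/2}\Big\}.$$
The middle sum has at most $C\log c$ terms. By Hölder's inequality and (A.5), it is at most $C(\log c)^{3/4}$. The other two sums are geometric. Hence
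$$\gamma_2\lesssim(nc)^{1/2}+(nm)^{1/2}(\log c)^{3/4}.$$
Inserting Steps 4 and 5 into (A.1)–(A.3) proves part (a). ∎

### Proof of Theorem 1(b)

Call the $m$ changeable observations *free* and the others *clean*. Label the clean ones $1,\dots,n-m$ in the order of $X$. The reachable slicings then form a fixed family $\mathcal P$, in which the free observations are placed anywhere among the clean ones.

**Step 1. We reduce to signs.** Let $\epsilon_i=\operatorname{sign}(U_i-1/2)$, $s=\sum\epsilon_i$ and $Q(\Pi)=\sum_{\{i,j\}\in\Pi}\epsilon_i\epsilon_j$. Given the signs, the ranks are uniformly permuted within each sign class. Checking the three cases gives
$$E(|r_i-r_j|\mid\epsilon)=\frac{2n+1}6+\frac{s(\epsilon_i+\epsilon_j)}{12}-\frac{n-1}6\,\epsilon_i\epsilon_j.$$
Every observation lies in $c-1$ pairs. So $E\{Z(\Pi)\mid\epsilon\}=V+\kappa Q(\Pi)$, where $\kappa\ge(nc)^{-1/2}/2$ and $V$ has mean zero and does not depend on $\Pi$. By Jensen's inequality, $EM_m^\circ\ge\kappa\Gamma$, where $\Gamma=E\max_{\mathcal P}Q\ge0$. It suffices to prove
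$$(nm)^{1/2}(\log c)^{3/4}+m(m\wedge c)\lesssim\Gamma+(nc)^{1/2}.\tag{A.6}$$

**Step 2. We fill slices with equal signs.** Put the free observations of the majority sign at the left end and the others at the right end. At least $c$ clean observations separate the two groups, so no slice meets both. Pairs with a clean member have mean zero, and all free pairs contribute $+1$. For $m\ge4$ there are at least $m(m\wedge c)/16$ free pairs. Hence $\Gamma\ge m(m\wedge c)/16-1$ for all $m$.

This proves (A.6) unless
$$(nm)^{1/2}(\log c)^{3/4}\ge\max\{(nc)^{1/2},\ m(m\wedge c)\},\tag{A.7}$$
which we now assume. Let $c_0$ be a large absolute constant and put $w=\lfloor H/m\rfloor$. From here on the slicing is chosen from the clean signs alone, so pairs with a free member have mean zero.

**Step 3. We treat $c<c_0$.** If $m>H/2$, then $(nm)^{1/2}\lesssim m$ and Step 2 suffices. Otherwise $w\ge2$. Form $m$ groups of $w$ consecutive slices. Give each group one free observation, in either its first or its last slice. The clean members of a group are the same under both choices.

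Let $Q_1,Q_2$ be the corresponding sums over the clean pairs of a group. At each inner boundary one observation changes slice. So $Q_1-Q_2$ is a quadratic polynomial in the signs with at least $(w-1)(c-1)$ coefficients equal to $\pm1$. Bonami's inequality gives
$$E\max(Q_1,Q_2)=E|Q_1-Q_2|/2\gtrsim(wc)^{1/2}.$$
Summing over the groups, $\Gamma\gtrsim m(wc)^{1/2}\gtrsim(nm)^{1/2}$, which proves (A.6).

**Step 4. We treat $c\ge c_0$.** By (A.7), $m\ge c/(\log c)^{3/2}$, and then $m\le H(\log c)^{9/2}/c$. So $c^{1/2}\le m\le H/2$ and $w\ge2$.

**Step 4.1. We encode slicings by curves.** Let $f$ be 1-Lipschitz, vanish at $0$ and on $[m,\infty)$, and satisfy $|f|\le c^{1/2}/2$. Put $x_h=h/w$ and $a_h=m\wedge\lfloor x_h+f(x_h)\rfloor$. This sequence rises from $0$ to $m$ with increments $0$ or $1$. Place $a_h-a_{h-1}$ free observations in slice $h$, so that the first $h$ slices contain the clean observations $1,\dots,hc-a_h$.

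For $1\le h<wm$ and integers $\ell$ with $|\ell-x_h|\le c^{1/2}$, call the clean observation $hc-\ell+1$ the *site* $(h,\ell)$, and denote its sign by $\epsilon_{h\ell}$. It lies in slice $h+1$ if $\ell\le x_h+f(x_h)$, and in slice $h$ otherwise. The slices of the other clean observations do not depend on $f$, and each slice has at least $c/2$ of them. Let $B_h$ be the sum of their signs in slice $h$, and put $\Delta_h=B_{h+1}-B_h$.

The sum over clean pairs equals $Q_0+F(f)+R(f)$. Here $Q_0$ has mean zero and does not depend on $f$, $R(f)$ is the sum over pairs of sites in a common slice, and
$$F(f)=\sum_{(h,\ell)}\Delta_h\,\epsilon_{h\ell}\,1\{\ell\le x_h+f(x_h)\}.$$

**Step 4.2. We construct the curve.** Let
$$J=\lfloor\log c/(4\log8)\rfloor,\qquad\theta=1/(4J^{1/2}),\qquad\lambda_j=8^{2J+1-j}\quad(1\le j\le J).$$
Then $\lambda_1\le c^{1/2}\le m$ and $\theta\lambda_J\ge16$. Let $m'\ge m/2$ be the largest multiple of $\lambda_1$ not exceeding $m$. Start with $f_0=0$.

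At stage $j$, cut $[0,m')$ into intervals $I$ of length $\lambda_j$. The function $f_{j-1}$ is affine on each. Call $I$ *active* if the slope there is at most $1/2$ in absolute value. For active $I$, with half-open middle half $I^\circ$, examine the sites
$$\mathcal R_I=\{(h,\ell):x_h\in I^\circ,\ |\ell-x_h-f_{j-1}(x_h)|<\theta\lambda_j/8\},$$
and put $T_I=\sum_{\mathcal R_I}\Delta_h\epsilon_{h\ell}$. Add the tent $\theta\operatorname{dist}(x,I^c)$ to the curve if $T_I>0$, and subtract it otherwise. This defines $f_j$, and we take $f=f_J$. Every $f_j$ has slopes at most $1/2+\theta$ in absolute value and satisfies $|f_j|\le c^{1/2}/7$, so Step 4.1 applies.

On $I^\circ$, stage $j$ moves the curve by at least $\theta\lambda_j/4$. Later stages move it by at most $\theta\lambda_j/14$ in total, and examine sites within $\theta\lambda_j/64$ of the current curve. Since $1/4-1/14-1/64>1/8$, no site is examined twice. Moreover, $F(f)$ counts all of $\mathcal R_I$ if $T_I>0$, and none of it otherwise. Given $(\Delta_h)$ and the examined signs, the unexamined signs are still symmetric. Therefore
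$$EF(f)=\sum_{j=1}^JE\sum_{I\text{ active at stage }j}(T_I)_+.$$

**Step 4.3. We bound the gain.** The set $\mathcal R_I$ involves $w\lambda_j/2$ values of $h$, with at least $\theta\lambda_j/8$ sites for each. Condition on $(\Delta_h)$ and the earlier stages. The Khintchine and Cauchy–Schwarz inequalities show that the conditional mean of $(T_I)_+$ is at least
$$C^{-1}\Big(\sum_{\mathcal R_I}\Delta_h^2\Big)^{1/2}\ge C^{-1}(\theta/w)^{1/2}\sum_{h:\,x_h\in I^\circ}|\Delta_h|.$$

The derivatives of the tents are orthogonal Haar functions. So $\int(f_{j-1}')^2\le J\theta^2m'=m'/16$, whatever signs were chosen. The inactive intervals thus have total length at most $m'/4$. Consequently the middle halves of the active intervals contain at least $3wm'/8$ of the points $x_h$, $1\le h<wm'$.

Each $\Delta_h$ is a sum of at least $c$ independent signs. Hence $\operatorname{pr}(|\Delta_h|\le\eta c^{1/2})\le1/8$ for an absolute $\eta>0$. The expected number of points $x_h$ in active middle halves with $|\Delta_h|>\eta c^{1/2}$ is therefore at least $wm'/4$. It follows that
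$$EF(f)\gtrsim J(\theta/w)^{1/2}\,wm\,c^{1/2}\gtrsim J^{3/4}(nm)^{1/2}.$$

The construction uses at most $m$ intervals, so $f$ has at most $3^m$ possible values. For each fixed value, $R(f)$ is a centred quadratic form with squared Frobenius norm at most $CHc=Cn$ and operator norm at most $Cc^{1/2}$. Lemma E.1(i) and a union bound give
$$E\max_f|R(f)|\lesssim(nm)^{1/2}+mc^{1/2}\lesssim(nm)^{1/2},$$
since $m\le H$. Thus $\Gamma\ge(J^{3/4}/C-C)(nm)^{1/2}$, with $C$ independent of $c_0$. Taking $c_0$ large proves (A.6). ∎

### Proof of Theorem 1(c)

If $m=o\{K(z)\}$, then $\Psi(m)=o(z)$. Since $M_m\ge Z$ and $E|Z|\le C$ by Lemma E.2, part (a) gives $E(M_m)_+=o(z)$. Markov's inequality proves the first claim.

If $m\ge C_1K(z)$ with $C_1\ge1$, then $\Psi(m)\ge C_1^{1/2}z$. For large $C_1$, part (b) gives $EM^\circ_m\ge2z$ eventually. Lemma E.2 and Chebyshev's inequality then give $\operatorname{pr}(M_m^\circ<z)\lesssim1/z$. ∎

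## B. Proof of Theorem 2

Put $z=(\log\log p)^{1/2}$. A selected covariate has $\bar\Phi(Z_k)\le q/S(p)$, and hence $Z_k\ge z$ for large $p$. By Theorem 1(c), the expected proportion of null covariates with $M_m\ge z$ tends to zero. This proves (a).

For (b), optimize the first $m$ entries of each column separately. Since $K(2z)\le4K(z)$, Theorem 1(c) and Markov's inequality show that a proportion $1-o_P(1)$ of $\mathcal I$ reaches $2z$. With probability tending to one, these are at least $p/4$ covariates. Each has $\bar\Phi(Z_k)\le(\log p)^{-2}\le q/\{4S(p)\}$, so all of them are selected. ∎

## C. Proof of Theorem 3

### Proof of Theorem 3(a)

Label the observations in the order of $X$. For $1\le s,t\le H$, let $\Pi_{st}$ be the slicing obtained by moving the last observation of slice $s$ into slice $t$. We use $\tilde Z$ and $D$ from Lemma E.3, and write $\tilde Z_{st}=\tilde Z(\Pi_{st})$.

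**Step 1. We reduce to $\max\tilde Z_{st}$.** Moving another member of slice $s$ instead changes the slices of at most two observations, and so changes $Z$ by $O\{(c/n)^{1/2}\}$. Changing one response has an effect of the same order, by the count in Section D. Thus
$$0\le M_1-\max_{s,t}Z(\Pi_{st})\lesssim(c/n)^{1/2}.$$
By Lemma E.3(i), $|Z(\Pi_{st})-\tilde Z_{st}|\le n^{-1/3}$ for all $s,t$, outside an event of probability $n^2\exp(-n^{1/11})=o\{\bar\Phi(z)\}$. Since $zn^{-1/3}\to0$, it suffices to prove the two bounds for $\max\tilde Z_{st}$ and $1/2\le z\le2n^{1/30}$.

Changing $s$ or $t$ by one changes the slices of at most three observations. Hence
$$D(\Pi_{st},\Pi_{s't'})\lesssim(|s-s'|+|t-t'|)/n.\tag{C.1}$$
We also use the inequality $\bar\Phi(x)\le\bar\Phi(z)e^{-(x^2-z^2)/2}$ for $x\ge z\ge0$. It remains true up to a constant factor when $x\ge0$ and $x^2\ge z^2-C$.

**Step 2. We prove the lower bound.** If $z^2\le c$, apply Lemma E.3(ii) to one slicing. Otherwise put $v=\lfloor z^2/c\rfloor$ and $g=\lfloor H/(3v)\rfloor\ge n/(6z^2)$. Consider the $v^2$ slicings with $s$ and $H+1-t$ in $\{g,2g,\dots,vg\}$.

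Take two of them, and let $h$ satisfy $s\wedge s'\le h\le s\vee s'-2$ or $t\wedge t'\le h<t\vee t'$. Observation $hc+1$ shares a slice with $hc+2,\dots,hc+c$ in exactly one of the two. Since $g\ge2$, this gives $D\ge(|s-s'|+|t-t'|)/n$. So $z^2D\ge d/6$, where $d=(|s-s'|+|t-t'|)/g$ is their distance on the grid.

By Lemma E.3(ii) with $\lambda=-1/2$,
$$\operatorname{pr}(\tilde Z_{st}\ge z,\ \tilde Z_{s't'}\ge z)\le2\bar\Phi\{z(1-D/4)^{-1/2}\}\le2\bar\Phi(z)e^{-d/48}.$$
The number of exceedances therefore has mean at least $v^2\bar\Phi(z)/2$ and second moment at most $Cv^2\bar\Phi(z)$. By the Cauchy–Schwarz inequality, it is positive with probability at least $v^2\bar\Phi(z)/C$.

**Step 3. We prove the upper bound.** Let $g$ now be the largest power of two not exceeding $H\wedge(n/z^2)$, and let $J=\lceil8\log_2\log n\rceil$. For $0\le j\le J$, let $\mathcal G_j$ be the grid of pairs $(s,t)$ with mesh $g2^{-j}$, so that $|\mathcal G_j|\lesssim4^j(1+z^2/c)^2$. Let $\mathcal G_{J+1}$ contain all pairs. By (C.1), each $u\in\mathcal G_j$, $j\ge1$, has a parent $u'\in\mathcal G_{j-1}$ with $D\lesssim2^{-j}/z^2$.

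Put $z_j=z-2^{-j/4}/(4z)$. If $\max\tilde Z_{st}\ge z$, then one of two things happens. The first is that $\tilde Z_u\ge z_0$ for some $u\in\mathcal G_0$, which has probability at most $C(1+z^2/c)^2\bar\Phi(z)$. The second is that $\tilde Z_u\ge z_j$ and $\tilde Z_{u'}<z_{j-1}$ for some $j\ge1$ and $u\in\mathcal G_j$. In that case, with $\lambda=2^{j/2}$ and $\eta=(2^{1/4}-1)/4$,
$$(1+\lambda)\tilde Z_u-\lambda\tilde Z_{u'}\ge z+(\eta2^{j/4}-1/4)/z.$$
The left side has variance at most $1+C/z^2$. So the squared standardized threshold is at least $z^2-C+2^{j/4}/C$. By Lemma E.3(ii), the event has probability at most $C\bar\Phi(z)\exp(-2^{j/4}/C)$.

Summing over $u\in\mathcal G_j$ and $j\le J$ gives at most $C(1+z^2/c)^2\bar\Phi(z)$. Level $J+1$ adds at most $Cn^2\bar\Phi(z)\exp\{-(\log n)^2/C\}\lesssim\bar\Phi(z)$. ∎

### Proof of Theorem 3(b) and (c)

Under (C2), the permutations of response ranks induced by the null covariates are independent and uniform. So their worst-case statistics are independent. By (C1), all levels $z$ used below lie in the range of part (a).

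Suppose that $c^2/\log p\to0$, so that $(\log p/c)^2/S(p)\to\infty$. Let $u=p^{-\delta/2}$ and $z=\bar\Phi^{-1}(u)$, so that $z^2\sim\delta\log p$. Let $V$ count the null covariates that one changed entry can raise to $z$. It is binomial, and by part (a) its mean eventually exceeds $2pS(p)u/q$, which diverges. Hence $V\ge pS(p)u/q$ with probability tending to one, and all $V$ covariates are then selected. Since $V\ge p^{1-\delta/2}$ and there are at most $p^{1-\delta}$ non-null covariates, $\mathrm{FDP}^*\to1$.

For (c), take $u=q/\{pS(p)\}$ instead. The binomial mean is at least $q(\log p/c)^2/\{CS(p)\}\to\infty$. So with probability tending to one, a single entry raises some covariate to the selection threshold.

Now suppose that $c^2/\log p\to\infty$. For $k\in\mathcal I$, let $P_k$ be $\bar\Phi$ evaluated at the variable $M_1$ of covariate $k$. By part (a),
$$\operatorname{pr}(P_k\le u)\le\Lambda u\quad\text{for }q/\{pS(p)\}\le u\le q/S(p),$$
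where $\Lambda=C(1+\log p/c)^2=o\{S(p)\}$. Fix $\eta\in(0,1)$ and put $\alpha=\Lambda q/\{\eta S(p)\}\to0$. If a corruption produces $j\ge1$ false discoveries and an FDP of at least $\eta$, then at most $j/\eta$ covariates are selected. So $j$ of the $P_k$ are at most $\min\{j/(\eta p),1\}\,q/S(p)$. By independence,
$$\operatorname{pr}(\mathrm{FDP}^*\ge\eta)\le\sum_{j\ge1}\binom pj\Big(\frac{j\alpha}p\Big)^j\le\sum_{j\ge1}(e\alpha)^j\to0.$$
For uncorrupted data, Lemma E.3 allows the same argument with $\Lambda=2$, for any $c$ satisfying (C1). ∎

## D. Proof of Proposition 1

The weights $v_{ij}=(1-d_{ij}/c)_+$ have row sums $c-1$ and total $n(c-1)/2$. Put $\Sigma=\sum_{i<j}v_{ij}|r_i-r_j|$.

Changing $Y_i$ changes $|r_j-r_l|$ by at most one for $j,l\ne i$, and changes $|r_i-r_j|$ by at most $n$. So $\Sigma$ changes by at most $3n(c-1)/2$.

Changing $X_i$ removes $i$ from the circle and reinserts it. The removal raises at most $c(c-1)/2$ weights, by $1/c$ each. The insertion creates weight $c-1$ on pairs containing $i$ and raises no other weight. So the total increase in the weights is at most $3(c-1)/2$, and it equals the total decrease. Again $\Sigma$ changes by at most $3n(c-1)/2$.

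One replacement therefore changes $\bar\omega$ by at most $18/(n+1)$. It follows that $G(\bar\omega_k-18m/n)$, computed from the corrupted data, is at least $G(\bar\omega_k)$ computed from the clean data. The latter is a valid $p$-value for $k\in\mathcal I$. Benjamini and Yekutieli (2001, Theorem 1.3) then give the FDR bound. ∎

## E. Technical Lemmas

An *admissible sequence* on a set $T$ is an increasing sequence of partitions $\mathcal C_j$ with $|\mathcal C_0|=1$ and $|\mathcal C_j|\le2^{2^j}$. Let $\mathcal C_j(x)$ be the cell containing $x$. Taking the infimum over admissible sequences, define
$$\gamma_\alpha(T,d)=\inf\sup_x\sum_{j\ge0}2^{j/\alpha}\operatorname{diam}_d\mathcal C_j(x).$$
The first lemma collects published results.

**Lemma E.1.**

*(i) (Hanson–Wright; Rudelson and Vershynin, 2013.) If the $\xi_i$ are independent, centred and bounded by one, and $A$ has zero diagonal, then $\operatorname{pr}(|\xi^{\mathsf T}A\xi|\ge u)\le2\exp\{-C^{-1}\min(u^2/\|A\|_F^2,\ u/\|A\|)\}$.*

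*(ii) (Talagrand, 2014, Section 2.2.) If a centred process on a finite set $T$ satisfies $\operatorname{pr}(|V_x-V_y|\ge u)\le2\exp[-\min\{u^2/d_2(x,y)^2,\ u/d_1(x,y)\}]$, then $E\max V_x\lesssim\gamma_1(T,d_1)+\gamma_2(T,d_2)$. Also $\gamma_1(T,d)\lesssim\int_0^\infty\log N(T,d,\varepsilon)\,d\varepsilon$, where $N$ is the covering number.*

*(iii) (Ellipsoid theorem; Talagrand, 2014, Section 4.1.) The set $\{x\in\ell^2:\sum i^2x_i^2\le1\}$ has an admissible sequence with $\sup_x\sum_j\{2^j\operatorname{diam}\mathcal C_j(x)\}^2\le C$.*

*(iv) (Spectral gap; Diaconis and Shahshahani, 1981.) If $r$ is a uniform permutation and $r^{ij}$ exchanges $r_i$ and $r_j$, then $\operatorname{var}F(r)\le n^{-1}\sum_{i<j}E\{F(r)-F(r^{ij})\}_+^2$.*

*(v) (Féray, Méliot and Nikeghbali, 2016, Chapter 9.) A sum of $N$ variables bounded by $a$, with a dependency graph of maximal degree less than $d$, has $k$th cumulant at most $2^{k-1}k^{k-2}Nd^{k-1}a^k$ in absolute value.*

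*(vi) (Saulis and Statulevičius, 1991, Lemma 2.3.) Suppose that $V$ has mean zero, variance one and cumulants $|\kappa_k|\le k!/\Delta^{k-2}$ for $k\ge3$. As $\Delta\to\infty$, $\operatorname{pr}(V\ge x)/\bar\Phi(x)\to1$ uniformly for $0\le x=o(\Delta^{1/3})$.*

**Lemma E.2.** *Let $F$ be the maximum of $Z(\Pi)$ over a fixed nonempty family of slicings, with uniformly permuted ranks. Then $EF\ge0$ and $\operatorname{var}F\le C(1+EF)$.*

**Proof.** The first claim follows from $EZ(\Pi)=0$. Let $\Pi$ attain the maximum at $r$. Let $h(i)$ be the slice of $i$, and put $e_{h\ell}=N_{h\ell}-c\ell/n$. Exchanging $r_i$ and $r_j$ changes $W_\ell(\Pi)$ by at most $2(|e_{h(i)\ell}|+|e_{h(j)\ell}|+1)$. By (S.1) and Jensen's inequality,
$$\frac1n\sum_{i<j}\{F(r)-F(r^{ij})\}_+^2\le12\beta^2\Big(\frac c{n+1}\sum_{\ell,h}e_{h\ell}^2+n\Big)\le12\beta^2\Big(\frac{cF}\beta+\frac{cn}4+n\Big).$$
Both $\beta c$ and $\beta^2cn$ are bounded. Take expectations and apply Lemma E.1(iv). ∎

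Let $\phi_i(t)=1(U_i\le t)-t$, and define
$$\tilde Z(\Pi)=2\beta\sum_{\{i,j\}\in\Pi}\int_0^1\phi_i(t)\phi_j(t)\,dt.$$
The integrals are centred and uncorrelated, with variance $1/90$. So $\tilde Z(\Pi)$ has variance one. The quantity $D(\Pi,\Pi')=\operatorname{var}\{\tilde Z(\Pi)-\tilde Z(\Pi')\}$ equals $2/\{n(c-1)\}$ times the number of pairs that belong to exactly one of the two slicings. In particular $D\le2$.

Liu, Shao and Xu (2026) give moderate deviations for general double-index permutation statistics. We prove directly the form needed here.

**Lemma E.3.** *Suppose that $c\le n^{1/20}$. The following hold uniformly over slicings as $n\to\infty$.*

*(i) $\operatorname{pr}\{|Z(\Pi)-\tilde Z(\Pi)|>n^{-1/3}\}\le\exp(-n^{1/11})$ for large $n$.*

*(ii) Uniformly for $-1/2\le\lambda\le(\log n)^5$ and $0\le x\le n^{1/10}$,*
$$\operatorname{pr}\big[(1+\lambda)\tilde Z(\Pi)-\lambda\tilde Z(\Pi')\ge x\{1+\lambda(1+\lambda)D\}^{1/2}\big]=\{1+o(1)\}\bar\Phi(x).$$

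**Proof.** (i) Put $e_t=L_t/n-t$. Expanding the squares gives
$$W_{L_t}=2\sum_{\{i,j\}\in\Pi}\phi_i(t)\phi_j(t)-(c-1)ne_t^2+\frac{(c-1)L_t(n-L_t)}{n(n-1)}.$$
Each of the next three bounds fails with probability at most $Cn\exp(-n^{1/10}/C)$.

First, $\sup_tne_t^2\le n^{1/10}$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Then $\tilde Z=\beta\int W_{L_t}dt+O(\beta cn^{1/10})$.

Second, $\max_\ell|W_\ell|\le cn^{11/20}$. This follows from the bounded differences inequality for permutations, because $W_\ell$ is centred and a transposition changes it by at most $4c+2$.

Third, the uniform spacings are independent of the ranks and can be written as $E_\ell/\sum_{\ell'} E_{\ell'}$, with independent standard exponentials $E_0,\dots,E_n$. Let $\bar W$ be the average of the $W_\ell$. Bernstein's inequality, applied given the ranks, yields
$$\Big|\int_0^1W_{L_t}\,dt-\bar W\Big|=\frac{\big|\sum_\ell(E_\ell-1)(W_\ell-\bar W)\big|}{\sum_\ell E_\ell}\lesssim cn^{1/10}.$$
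Since $Z=\beta\bar W$ and $\beta cn^{1/10}\lesssim n^{-3/8}$, part (i) follows.

(ii) The linear combination has variance $1+\lambda(1+\lambda)D\ge1/2$. It is a sum of at most $nc$ terms indexed by pairs, each bounded by $C(1+|\lambda|)(nc)^{-1/2}$. Joining pairs that share an observation gives a dependency graph of degree less than $4c$. By Lemma E.1(v), the standardized cumulants satisfy, for $k\ge3$ and large $n$,
$$|\kappa_k|\le k!\,c\,\{C(1+|\lambda|)\}^k(c/n)^{(k-2)/2}\le k!\,n^{-2(k-2)/5}.$$
Lemma E.1(vi) with $\Delta=n^{2/5}$ completes the proof. ∎
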